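\documentclass[oribibl]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathop{\mathbb E}\nolimits}
\newcommand{\R}{\mathbb R}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\reg}[1]{\langle #1\rangle}
\newcommand{\one}[1]{\mathbf 1[#1]}
\newcommand{\eps}{\varepsilon}

\title{On Concise Formulations: A Nearly Cubic Lower Bound for Spanning Trees and Inverse Optimization with a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Large margin methods for structured prediction compare a desired output with exponentially many alternatives. They become practical when these comparisons can be replaced by a small system of linear constraints. For trees, matchings and cuts in dense graphs on $n$ vertices, the standard systems have $O(n^3)$ constraints. We show that the exponent three cannot be improved. Our main theorem is that every linear extended formulation of the spanning tree polytope of the complete graph has $n^{3-o(1)}$ inequalities. This determines the exponent in a well-known question of Goemans, for which the best lower bound was, to our knowledge, the trivial $\Omega(n^2)$. The same bound follows for arborescences, for soft margin training of spanning tree and dependency parsing models under any loss function, and for inverse minimum cut with a positive margin. We also show, by a much simpler argument, that the formulation of Daum\'e, Khuller, Purohit and Sanders for inverse bipartite matching with a margin has optimal size on complete bipartite graphs, up to a constant factor.
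\end{abstract}

\section{Introduction}

In inverse optimization the solution is known and the weights are in doubt. One looks for the nearest weights under which the known solution beats all of its competitors. There are usually exponentially many competitors, so a general purpose solver can be used only after the constraints have been rewritten concisely with the help of auxiliary variables. The size of the rewritten system then limits the instances that can be handled.

Spanning trees illustrate the issue. Suppose we want to say that no spanning tree of the complete graph on $n$ vertices has weight above a given value, where the weights and the value are all variables. By duality, this amounts to describing the convex hull of the spanning trees as a projection of a polyhedron. Wong~\cite{wong} and Martin~\cite{martin} showed that $O(n^3)$ inequalities suffice: one keeps a separate orientation of the tree for each possible root. The polytope has dimension only $\Theta(n^2)$, and a maximum weight tree can be found in $O(n^2)$ time. It is natural to suspect that the extra factor of $n$ is wasteful.

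This question arises directly in \emph{structured prediction}. A dependency parser scores the possible links between the $n$ words of a sentence and returns a spanning tree or arborescence of maximum score. Training adjusts the scores so that the correct parse wins by a margin, possibly with a penalized slack. Taskar et al.~\cite{taskar} turned such training problems into quadratic programs of polynomial size for losses that decompose over the edges. Daum\'e, Khuller, Purohit and Sanders~\cite{dkps} did so for a fixed margin $\delta$ over every other solution, covering matroid intersection, bipartite matching and minimum cost flow. Their main tool is a system that forces every directed cycle of an auxiliary graph to have length at least $\delta$. It too keeps one set of variables per vertex, and it too has cubic size.

In this paper we prove that these systems cannot be made polynomially smaller, however the auxiliary variables are chosen. For matchings the proof is short. For trees, and for cuts, the question is the open problem of the extension complexity of the spanning tree polytope, and most of the paper is devoted to it.

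\subsection{Related Work}

Yannakakis~\cite{yannakakis} related the size of linear formulations to nonnegative matrix factorization. This has led to exponential lower bounds for the traveling salesman polytope~\cite{fmptw} and the matching polytope~\cite{rothvoss}. Inverse optimization with zero margin corresponds to the cone of a polytope at one vertex. Formulations of such cones were studied by Ventura and Eisenbrand~\cite{ve} and by Walter and Weltge~\cite{ww}.

Goemans asked whether the spanning tree polytope has a formulation smaller than the cubic one (see~\cite{kt2,weltge}). Smaller formulations exist for planar graphs~\cite{williams} and for other proper minor-closed classes~\cite{afhjw}. For the complete graph, cubic lower bounds are known under symmetry restrictions~\cite{weltge}, but we know of no earlier unrestricted bound above $\Omega(n^2)$. The usual tools face provable obstacles. Khoshkhah and Theis showed that fooling sets give at most $O(n^2)$~\cite{kt1} and that rectangle coverings give at most $O(n^2\log n)$~\cite{kt2}. Brugger~\cite{brugger} showed that the hyperplane separation bound for the standard slack matrix does not beat the trivial bound. Conforti et al.~\cite{ckww} related the problem to the polytope of nonempty subgraphs, and our application to cuts is a form of that connection.

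Our proof borrows several ideas. Hiding a small instance at a random location, so that each factor depends on only a few of its variables, is due to Chan, Lee, Raghavendra and Steurer~\cite{clrs}. Splitting a function into pieces that are spread outside a small core appears in lifting theorems~\cite{glmwz,kmr} and in the spread approximations of Kupavskii and Zakharov~\cite{kz}. Lemma~\ref{lem:spread} is a weak inequality of the kind proved for global functions by Keevash, Lifshitz, Long and Minzer~\cite{kllm}; we include a direct proof. Replacing a sunflower by its kernel is the central step of Razborov's approximation method~\cite{razborov}.

A separate line of work bounds the regret of online inverse optimization, where the optimal dependence on the dimension was recently obtained~\cite{sakaue,gupta}. Those results do not concern the size of formulations.

\subsection{Contribution and Techniques}

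Write $\xc(K)$ for the smallest number of inequalities in a linear system whose solution set projects onto $K$.

\begin{theorem}\label{thm:main}
Let $P_n$ be the convex hull of the incidence vectors of the spanning trees of the complete graph on $n$ vertices. For every $\eps>0$ and all sufficiently large $n$,
\[ \xc(P_n)\ \ge\ n^{3-\eps}. \]
The same holds for the arborescences with a given root in the complete digraph.
\end{theorem}

We obtain three results on inverse optimization in dense graphs. (i)~Bipartite matching needs $\Theta(n^3)$ constraints for every margin $\delta>0$. (ii)~Minimum cut needs $n^{3-o(1)}$ constraints for every $\delta>0$. In both cases $O(n^2)$ constraints suffice for $\delta=0$. (iii)~Soft margin training for spanning trees or arborescences needs $n^{3-o(1)}$ constraints, whatever the loss. All our bounds concern exact linear formulations. Except in~(i), they do not rule out savings by a factor $n^{o(1)}$.

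The idea behind Theorem~\ref{thm:main} is as follows. A formulation of $P_n$ gives a way to write the number of components that a tree $T$ induces on a vertex set $S$, minus one, as a sum of nonnegative terms $a(S)b(T)$. Martin's formulation picks a root $s\in S$, directs $T$ towards $s$, and counts the arcs $(u,v)$ that leave $S$. Its terms are indexed by triples $(u,v,s)$. We show that any small factorization has to imitate this. On a suitable family of trees, each edge of a central path is accounted for by terms that are specific to that edge. Each such term has only a few vertices that it can use as roots. If there are far fewer than $n^3$ terms, then few vertices are popular as roots, and we can choose $S$ to avoid them. Two different edges then rely on mostly different roots. We build a tree in which these roots disagree about the orientation of the path, so that a single gap in $S$ is counted from both of its ends.

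The hard sets and trees are chosen \emph{after} the factorization is given, and the proof uses the values of the matrix as well as its zero pattern. This is how it avoids the obstacles described above.

Section~\ref{sec:problem} gives the definitions. Section~\ref{sec:matching} treats matchings, and Section~\ref{sec:trees} proves Theorem~\ref{thm:main}. Sections~\ref{sec:cuts} and~\ref{sec:application} derive the consequences for cuts and for structured prediction. One moment calculation is carried out in Appendix~\ref{sec:appendix}.

\section{Problem Description}
\label{sec:problem}

\begin{definition}[Formulation]
A formulation of a polyhedron $K$ is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto $K$. Its size is the number of inequalities. The extension complexity $\xc(K)$ is the minimum size of a formulation of $K$.
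\end{definition}

\begin{definition}[$\delta$-Margin Region]
Let $\mathcal F$ be the family of feasible solutions of a maximization problem with linear weights, let $B\in\mathcal F$, and let $\delta\ge0$. The $\delta$-margin region of $B$ is the set of weight vectors $w$ such that
\[ w(B)\ge w(B')+\delta \quad\text{for all } B'\in\mathcal F\setminus\{B\}. \]
For a minimization problem the condition is $w(B')\ge w(B)+\delta$.
\end{definition}

The $\delta$-margin inverse problem of~\cite{dkps} asks for the point of this region nearest to a given vector. A fixed system of linear constraints solves that problem for every given vector precisely when it is a formulation of the region.

The \emph{nonnegative rank} of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the easy direction of Yannakakis' theorem.

\begin{lemma}[\cite{yannakakis}]\label{lem:yannakakis}
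Take any finite list of points of a polyhedron $K$ and any finite list of inequalities valid for $K$. The matrix of slacks of these inequalities at these points has nonnegative rank at most $\xc(K)+1$.
\end{lemma}
\begin{proof}
Fix a smallest formulation and a preimage of each point. By Farkas' lemma, on the solution set of the formulation, the slack of a valid inequality is a nonnegative combination of the constant $1$ and the slacks of the $\xc(K)$ inequalities of the formulation. Evaluate these combinations at the preimages. \qed
\end{proof}

\section{Perfect Matchings in Bipartite Graphs}
\label{sec:matching}

We start with a case in which the zero pattern of the slack matrix is enough. Let $M=\{(i,i):i\in[n]\}$ be a perfect matching of $K_{n,n}$. The formulation of~\cite{dkps} for its $\delta$-margin region has size $O(n^3)$. For $\delta=0$, the dual of the assignment problem gives size $O(n^2)$.

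\begin{proposition}\label{prop:matching}
For every $\delta>0$, the $\delta$-margin region of $M$ has extension complexity at least $\frac12\lfloor n/3\rfloor^3-1$.
\end{proposition}
\begin{proof}
Fix disjoint sets $X_1,X_2,X_3\subseteq[n]$ of size $N=\lfloor n/3\rfloor$. For a coloring $\chi\in\{0,1\}^n$, give each arc $(i,j)$ from $X_1$ to $X_2$, from $X_2$ to $X_3$, or from $X_3$ to $X_1$ the length
\[ l(i,j)=\tfrac\delta4\bigl(1+\one{\chi_i=\chi_j}\bigr). \]
Give every other arc the length $\delta$. A \emph{triangle} is a directed cycle of three arcs of the first kind. It has length $3\delta/2$ if it is monochromatic, and length $\delta$ otherwise. Every other cycle uses an arc of length $\delta$ or at least six arcs, so its length is at least $\delta$.

Put $w(i,i)=\delta$ and $w(i,j)=\delta-l(i,j)$ for $i\ne j$. A perfect matching $M'$ is a permutation, and $w(M)-w(M')$ is the total length of its nontrivial cycles. Hence $w$ is in the $\delta$-margin region. The inequality that corresponds to a triangle has positive slack at $w$ exactly when the triangle is monochromatic.

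Give each pair of a triangle and a coloring the mass $2^{-n}$. The positive entries have total mass $N^3/4$. Consider a rank-one term of a nonnegative factorization, and let $\mathcal T$ be the set of triangles in its support. Let $R$ be the number of edges in a spanning forest of their union. Each component of this union has at least three vertices, so the union has at most $3R/2$ vertices and $|\mathcal T|\le(R/2)^3$. Every coloring in the support makes all of $\mathcal T$ monochromatic, which is true of a $2^{-R}$ fraction of the colorings. The support therefore has mass at most $(R/2)^32^{-R}\le1/2$. At least $N^3/2$ terms are needed, and Lemma~\ref{lem:yannakakis} applies. \qed
\end{proof}

\section{Spanning Trees}
\label{sec:trees}

Let $V=[n]$. For a nonempty set $S\subseteq V$, let $E(S)$ be the set of edges with both ends in $S$. For a spanning tree $T$, put
\[ \phi(S,T)=|S|-1-|T\cap E(S)|. \]
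This is the number of components of $T[S]$ minus one. It is the slack at $T$ of a valid inequality for $P_n$. Directing each tree away from a fixed root shows that $\phi$ is also a slack matrix for the arborescence polytope. By Lemma~\ref{lem:yannakakis}, Theorem~\ref{thm:main} follows from the next statement.

\begin{theorem}\label{thm:rank}
For every $\eps\in(0,1)$ and all sufficiently large $n$, the nonnegative rank of $\phi$ exceeds $n^{3-\eps}$.
\end{theorem}

For the rest of this section, suppose to the contrary that $n$ is large and
\begin{equation}\label{eq:factor}
\phi(S,T)=\sum_{k=1}^r a_k(S)\,b_k(T),\qquad a_k,b_k\ge0,\qquad r\le n^{3-\eps}.
\end{equation}
We discard zero terms and rescale so that $\max_S a_k(S)=1$. Then $b_k\le n$. We also set $a_k(\emptyset)=0$.

\paragraph{Parameters.}
The following constants depend only on $\eps$:
\begin{gather*}
\gamma=\eps/100,\qquad t=\lceil 20/\gamma\rceil,\qquad c=\lceil12/\eps\rceil,\\
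\ell=2^{t+3}c+1,\qquad L=2\ell+2,\qquad d=3(L+1)+\lceil123/\gamma\rceil.
\end{gather*}
We also put
\[ p=n^{-\gamma},\qquad \rho=\sqrt{p/(1-p)},\qquad \tau=n^{-20},\qquad m=\lceil(\log_2n)^2\rceil, \]
and let $q$ be the least even integer with $q\ge\log_2(n/\tau)$. Since $\rho\le p^{1/3}$ for large $n$, the choice of $d$ gives
\begin{equation}\label{eq:tail}
n\rho^d\le p^{L+1}\tau^2.
\end{equation}
The notation $\Ot(\cdot)$ hides a factor $(\log n)^{O(1)}$. All implied constants, and the rates in all $o(1)$ terms, depend only on $\eps$. For a nonnegative function $f$ on a probability space we write
\[ \reg f=\E f+\tau. \]
The extra $\tau$ saves us from treating functions of negligible mean separately.

\subsection{Planting a set among the leaves}
\label{sec:planting}

Our trees consist of a short path, with every other vertex attached as a leaf to one of the two ends. A vector $y\in\{-1,1\}^V$ records the end chosen by each leaf. We want to dictate where the vertices of $S$ are attached, while $y$ on its own remains uniformly random.

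\begin{definition}[Planted Experiment]
Let $U\subseteq V$ and $\sigma\in\{-1,0,1\}^V$. Choose $S\subseteq U$ by including each vertex independently with probability $p$. Let $x$ be its incidence vector and put $\xi_s=(x_s-p)/(1-p)$ for $s\in U$. Given $S$, choose independent signs $y_s$, with mean $\sigma_s\xi_s$ for $s\in U$ and mean $0$ for $s\notin U$.
\end{definition}

The vector $y$ is uniform because the $\xi_s$ are independent with mean zero. If $s\in S$ and $\sigma_s\neq0$, then $y_s=\sigma_s$. If $\sigma=0$, then $S$ and $y$ are independent. We write $\E_\sigma$ for expectation in this experiment, and drop $\sigma$ for a function of $S$ alone or of $y$ alone. Whenever a function $f:2^U\to[0,1]$ appears, the experiment is run on its ground set $U$.

We write $y^I$, $\xi^I$ and $\sigma^I$ for products over $I$, and $y_I$, $x_I$ and $\sigma_I$ for restrictions to $I$. For $g:\{-1,1\}^V\to[0,n]$ and $f:2^U\to[0,1]$, let
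\[ \hat g(I)=\E[g\,y^I]\quad(I\subseteq V),\qquad \tilde f(I)=\E[f\,\xi^I]\quad(I\subseteq U). \]
We use the hypercontractive inequality~\cite[Theorem 9.21]{odonnell}: a polynomial $P$ of degree at most $D$ in independent uniform signs satisfies $\|P\|_q\le(q-1)^{D/2}\|P\|_2$.

\begin{lemma}\label{lem:level}
For $f$ and $g$ as above and $D\le d+L$,
\[ \sum_{|I|\le D}\hat g(I)^2=\Ot(\reg g^2),\qquad \sum_{|I|\le D}\tilde f(I)^2=\Ot(\reg f^2),\qquad \sum_{|I|>d}\tilde f(I)^2\le\rho^{2d}. \]
\end{lemma}
\begin{proof}
Let $P$ be the part of $g$ of degree at most $D$. By H\"older's inequality and hypercontractivity,
\[ \|P\|_2^2=\E[gP]\le\|g\|_{q/(q-1)}\,q^{D/2}\|P\|_2. \]
Moreover $\|g\|_{q/(q-1)}\le n^{1/q}\reg g^{1-1/q}\le(n/\tau)^{1/q}\reg g\le2\reg g$. This proves the first bound. For the second, apply the first to $g(y)=\E_\sigma[f\mid y]$ with $\sigma\equiv1$. This function has mean $\E f$, and $\hat g(I)=\tilde f(I)$ for $I\subseteq U$. The third bound holds because the functions $\xi^I/\rho^{|I|}$ are orthonormal and $\E f^2\le1$. \qed
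\end{proof}

We now identify the few sets of vertices whose membership in $S$ matters to $f$.

\begin{definition}[Heavy Set]
A set $A\subseteq U$ with $1\le|A|\le L$ is heavy for $f:2^U\to[0,1]$ if
\[ \sum_{I\subseteq U\setminus A,\ |I|\le d}\tilde f(A\cup I)^2\ >\ p^{2|A|+2}\reg f^2. \]
The union of the heavy sets of size at most two is denoted by $H(f)$.
\end{definition}

When the left side is summed over $A$, each coefficient appears at most $2^{d+L}$ times. So Lemma~\ref{lem:level} gives
\begin{equation}\label{eq:count}
\#\{\text{heavy sets of size } j\}=\Ot(p^{-2j-2}),\qquad |H(f)|=\Ot(p^{-6}).
\end{equation}

\begin{lemma}[Locality]\label{lem:local}
Let $f:2^U\to[0,1]$.
\begin{enumerate}
\item[(a)] Let $Q\subseteq W\subseteq U$ with $|W|=L$, and suppose that $Q$ contains every heavy subset of $W$. Let $g:\{-1,1\}^V\to[0,n]$ not depend on $y_W$. Then for all $\sigma$ and all $z\in\{0,1\}^W$,
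\[ \bigl|\E_\sigma[fg\mid x_W=z]-\E_\sigma[fg\mid x_Q=z_Q]\bigr|\le\Ot(p)\,\reg f\reg g. \]
\item[(b)] If $h,h'\in U\setminus H(f)$ are distinct, then $\reg f\le2\bigl(\E[f\mid h,h'\in S]+\tau\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\one{x_s=z_s}/\Pr[x_s=z_s]=1+\kappa_s\xi_s$, where $\kappa_s=(1-p)/p$ if $z_s=1$ and $\kappa_s=-1$ if $z_s=0$. Also $\E_\sigma[g\mid S]=\sum_{I\subseteq U\setminus W}\hat g(I)\sigma^I\xi^I$. Hence
\begin{equation}\label{eq:expand}
\E_\sigma[fg\mid x_W=z]=\sum_{A\subseteq W}\kappa^A\sum_{I\subseteq U\setminus W}\tilde f(A\cup I)\,\hat g(I)\,\sigma^I,
\end{equation}
where $|\kappa^A|\le p^{-|A|}$. Conditioning only on $x_Q=z_Q$ gives the same formula with $A\subseteq Q$. Each of the at most $2^L$ remaining sets $A$ is nonempty and not heavy. For such a set, Cauchy--Schwarz and Lemma~\ref{lem:level} bound the part of the inner sum with $|I|\le d$ by $p^{|A|+1}\reg f\,\Ot(\reg g)$ in absolute value. They bound the part with $|I|>d$ by $n\rho^d$, which is at most $p^{L+1}\reg f\reg g$ by~\eqref{eq:tail}. This proves~(a).

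For~(b), the same expansion gives $\E[f\mid h,h'\in S]=\sum_{A\subseteq\{h,h'\}}\kappa^A\tilde f(A)$. None of the three nonempty sets $A$ is heavy, so this is at least $\E f-3p\reg f$. \qed
\end{proof}

The next two lemmas describe how $\E_\sigma[fg]$ depends on $\sigma$.

\begin{definition}[Spread Function]
Let $C\subseteq U$ with $|C|\le t$. A function $f:2^U\to[0,1]$ is spread around $C$ if $\E f\ge\tau$, every set in its support contains $C$, and
\[ \E\bigl[f\cdot\one{I\subseteq S}\bigr]\le p^{|I|/2}\,\E f\qquad\text{for all } I\subseteq U\setminus C. \]
\end{definition}

\begin{lemma}\label{lem:decompose}
Every $f:2^U\to[0,1]$ is a sum $f_0+f_1+\dots+f_N$ of nonnegative functions, where $\E f_0\le n^{-10}$ and each $f_j$ with $j\ge1$ is spread around some set.
\end{lemma}
\begin{proof}
If $\E f\le n^{-10}$, we are done. Otherwise take an inclusion-maximal set $C$ with $\E[f\cdot\one{C\subseteq S}]\ge p^{|C|/2}\E f$; the empty set satisfies this inequality. The left side is at most $p^{|C|}$, so $p^{|C|/2}\ge n^{-10}$. Thus $|C|\le t$, and $f_1=f\cdot\one{C\subseteq S}$ has mean at least $\tau$. By maximality, $f_1$ is spread around $C$. Repeat with $f-f_1$, whose support is smaller. \qed
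\end{proof}

\begin{lemma}\label{lem:spread}
Let $f$ be spread around $C$, and let $0\le f'\le f$ with $\E f'\ge\frac12\E f$. For all $g:\{-1,1\}^V\to[0,n]$ and all $\sigma\in\{-1,1\}^V$,
\[ \left|\frac{\E_\sigma[f'g]}{\E f'}-\E[g\mid y_C=\sigma_C]\right|\le\Ot(p^{1/4})\,\reg g. \]
\end{lemma}

In words, a spread function notices the planting only on $C$. The proof is in Appendix~\ref{sec:appendix}.

\subsection{Removing popular roots}
\label{sec:roots}

Call $C$ a \emph{$U$-core} of term $k$ if some $f:2^U\to[0,1]$ is spread around $C$ and vanishes wherever $a_k$ vanishes. Such an $f$ is a \emph{witness} for $C$. The vertices of the cores will play the part of roots. We would like to choose $U$ so that no vertex of $U$ serves too many terms. The difficulty is that removing vertices from $U$ creates new cores. Sunflowers keep this under control.

A \emph{sunflower} is a family of distinct sets whose pairwise intersections all equal one set, its \emph{kernel}. The Erd\H os--Rado lemma~\cite{er} states that any family of more than $j!\,m^j$ sets of size $j$ contains a sunflower with $m+1$ members. Say that a list of sets \emph{covers} $C$ if $C$ is on the list, or if $C$ contains the kernel of a sunflower formed by $m$ sets on the list.

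Start with $U=V$ and an empty list $\mathcal L_k$ for every $k$. At all times, $J_k$ denotes the union of the sets in $\mathcal L_k$. Apply the following two rules, in any order, until neither applies.
\begin{enumerate}
\item If a $U$-core of $k$ is not covered by $\mathcal L_k$, add it to $\mathcal L_k$ and store a witness for it.
\item If a vertex of $U$ lies in more than $n^{2-\eps/2}$ of the sets $J_k$, remove it from $U$.
\end{enumerate}

\begin{lemma}\label{lem:process}
The process stops. At that point $|U|\ge n/2$, each vertex of $U$ lies in at most $n^{2-\eps/2}$ of the sets $J_k$, and for every $k$:
\begin{enumerate}
\item[(a)] $\mathcal L_k$ and $J_k$ have size $\Ot(1)$;
\item[(b)] $\mathcal L_k$ covers every $U$-core of $k$;
\item[(c)] the ground set of every stored witness contains $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sets on a list are distinct. They never include a sunflower with $m+1$ members, since the member added last would already have been covered. Thus $|\mathcal L_k|\le\sum_{j\le t}j!\,m^j=\Ot(1)$, which gives~(a) and shows that the process stops. The sets $J_k$ only grow, so at most $r\cdot\Ot(1)/n^{2-\eps/2}=o(n)$ vertices are removed. Part~(c) holds because $U$ only shrinks. The other claims say that neither rule applies. \qed
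\end{proof}

From now on $U$ is this final set, and $a_k$ is regarded as a function on $2^U$. Let $H_k$ be the union of $H(a_k)$ and the sets $H(f)$ over all witnesses $f$ stored for $k$. Each $H(f)$ is taken with respect to the ground set of $f$. By~\eqref{eq:count} and Lemma~\ref{lem:process}(a), $|H_k|=\Ot(p^{-6})$.

\subsection{Choosing the path}
\label{sec:path}

Consider a path
\[ h^-,\ u_1,\ v_1,\ u_2,\ v_2,\ \dots,\ u_\ell,\ v_\ell,\ h^+ \]
on $L$ distinct vertices of $U$. Let $W$ be its vertex set, and call $h^-$ and $h^+$ the \emph{hubs}. Define
\[ a_k^*(S)=a_k(S\cup\{h^-,h^+\}),\qquad K_i=\{k:u_i,v_i\in H_k\},\qquad R_i=U\cap\bigcup_{k\in K_i}J_k. \]
One should think of $K_i$ as the terms that see the edge $u_iv_i$, and of $R_i$ as the roots available to them.

\begin{lemma}\label{lem:path}
The path can be chosen so that the following hold for every $k$.
\begin{enumerate}
\item[(P1)] $|W\cap H_k|\le2$, and no subset of $W$ of size at least three is heavy for $a_k$ or for a witness stored for $k$.
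\item[(P2)] If $H_k$ contains a hub, then the union of the subsets of $W$ that are heavy for $a_k^*$ has at most one vertex.
\item[(P3)] $J_k$ meets $R_i$ for fewer than $c$ indices $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the path uniformly at random. Since $|U|\ge n/2$, any $j$ given vertices all lie in $W$ with probability $O(n^{-j})$. We bound the probability of failure for a fixed $k$.

\smallskip\noindent{\bf (P1):}
By~\eqref{eq:count}, this fails with probability at most
\[ \Ot(p^{-18}n^{-3})+\sum_{j=3}^L\Ot(p^{-2j-2}n^{-j})=\Ot(p^{-18}n^{-3}). \]

\noindent{\bf (P2):}
A hub lies in $H_k$ with probability $\Ot(p^{-6}n^{-1})$. Condition on the hubs. This fixes $a_k^*$. No set containing a hub is heavy for $a_k^*$, because $a_k^*$ does not depend on $x_{h^-}$ or $x_{h^+}$. So failure requires the interior of the path to contain two vertices of $H(a_k^*)$, or a heavy set of size at least three. By~\eqref{eq:count}, this has conditional probability $\Ot(p^{-12}n^{-2})$. The product of the two bounds is $\Ot(p^{-18}n^{-3})$.

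\smallskip\noindent{\bf (P3):}
By Lemma~\ref{lem:process}, there are $\Ot(n^{2-\eps/2})$ terms $k'$ with $J_{k'}\cap J_k\cap U\ne\emptyset$. If $J_k$ meets $R_i$, then $u_i,v_i\in H_{k'}$ for one of them. This confines $(u_i,v_i)$ to a fixed set of $\Ot(p^{-12}n^{2-\eps/2})\le n^{2-\eps/4}$ pairs. The $\ell$ pairs occupy disjoint positions on the path. So the probability that $c$ of them fall in this set is $O(n^{-c\eps/4})=O(n^{-3})$.

\smallskip
Finally $r\cdot\Ot(p^{-18}n^{-3})=\Ot(n^{-0.82\eps})=o(1)$, and a union bound over $k$ completes the proof. \qed
\end{proof}

Fix such a path. By (P1), the sets $K_i$ are pairwise disjoint, and $W\cap H_k=\{u_i,v_i\}$ for $k\in K_i$.

For $y\in\{-1,1\}^V$, let $T(y)$ be the spanning tree obtained from the path by joining each $s\in V\setminus W$ to $h^-$ if $y_s=-1$, and to $h^+$ if $y_s=1$. We write $b_k$ also for the function $y\mapsto b_k(T(y))$, which does not depend on $y_W$. For $z\in\{0,1\}^W$, put
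\[ F_k(z,\sigma)=\E_\sigma[a_kb_k\mid x_W=z]. \]
If $S$ contains both hubs, then $\phi(S,T(y))$ does not depend on $y$. It is the number of \emph{gaps} of $x_W$, that is, of maximal runs of zeros along the path. Hence~\eqref{eq:factor} gives, for every $\sigma$,
\begin{equation}\label{eq:gaps}
\sum_kF_k(z,\sigma)=\operatorname{gaps}(z)\qquad\text{whenever } z_{h^-}=z_{h^+}=1.
\end{equation}
For the same reason, taking $S$ and $y$ independent gives $\sum_k\E a_k^*\,\E b_k\le\ell$. Since $rn\tau=o(1)$, it follows that
\begin{equation}\label{eq:budget}
\sum_k\reg{a_k^*}\reg{b_k}=O(1),\qquad\qquad \sum_{k:\ h^-,h^+\notin H_k}\reg{a_k}\reg{b_k}=O(1).
\end{equation}
The second bound follows from the first by Lemma~\ref{lem:local}(b). These bounds allow us to add up the errors of Lemma~\ref{lem:local}(a) over all the terms.

\subsection{Terms that see an edge}
\label{sec:edge}

For $k\in K_i$ and $\alpha,\beta\in\{0,1\}$, define
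\begin{align*}
F_k^{\alpha\beta}(\sigma)&=\E_\sigma[a_kb_k\mid x_{u_i}=\alpha,\ x_{v_i}=\beta],\\
G_k^{\alpha\beta}&=\E[a_k\mid x_{u_i}=\alpha,\ x_{v_i}=\beta]\cdot\reg{b_k}.
\end{align*}
The pattern $10$ occurs when a gap begins at the edge $u_iv_i$, and the pattern $01$ occurs when a gap ends there. We first show that the terms in $K_i$ must charge about one unit, or more, for these two patterns together.

\begin{lemma}\label{lem:edge}
For every $i$, every $\sigma\in\{-1,0,1\}^V$ and every $z\in\{0,1\}^W$:
\begin{enumerate}
\item[(a)] $\sum_{k\in K_i}|F_k(z,\sigma)-F_k^{\alpha\beta}(\sigma)|=o(1)$, where $\alpha=z_{u_i}$ and $\beta=z_{v_i}$;
\item[(b)] $\sum_{k\in K_i}\bigl(F_k^{10}(\sigma)+F_k^{01}(\sigma)\bigr)\ge1-o(1)$;
\item[(c)] $\sum_{k\in K_i}G_k^{10}\le2$ and $\sum_{k\in K_i}G_k^{01}\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (P1), every subset of $W$ that is heavy for $a_k$ lies in $W\cap H_k$. Part~(a) is therefore Lemma~\ref{lem:local}(a) with $Q=\{u_i,v_i\}$, summed using~\eqref{eq:budget}.

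For~(b), let $z^{\alpha\beta}$ equal $\alpha$ at $u_i$, $\beta$ at $v_i$, and $1$ elsewhere. Put
\[ D_k=F_k(z^{10},\sigma)+F_k(z^{01},\sigma)-F_k(z^{00},\sigma)-F_k(z^{11},\sigma). \]
By~\eqref{eq:gaps}, $\sum_kD_k=1+1-1-0=1$. Let $k\notin K_i$. If $H_k$ contains no hub, apply Lemma~\ref{lem:local}(a) to $a_k$ with $Q=W\cap H_k$. This set misses $u_i$ or $v_i$, so the four main terms cancel and $|D_k|\le\Ot(p)\reg{a_k}\reg{b_k}$. If $H_k$ contains a hub, note that replacing $a_k$ by $a_k^*$ does not change $D_k$. By (P2) we can apply the lemma to $a_k^*$ with $|Q|\le1$, which gives $|D_k|\le\Ot(p)\reg{a_k^*}\reg{b_k}$. Now~\eqref{eq:budget} yields $\sum_{k\in K_i}D_k\ge1-o(1)$. Drop the two subtracted terms and use~(a).

For~(c), observe that $G_k^{10}\le F_k^{10}(0)+\tau$. By~(a) and~\eqref{eq:gaps},
\[ \sum_{k\in K_i}F_k^{10}(0)\le\sum_kF_k(z^{10},0)+o(1)=1+o(1). \]
The pattern $01$ is treated in the same way. \qed
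\end{proof}

Next we show that a term can charge for the beginning of a gap only if one of its roots is planted at $h^+$. Likewise, it can charge for the end of a gap only if one of its roots is planted at $h^-$.

\begin{lemma}[Roots]\label{lem:roots}
Let $k\in K_i$, $\sigma\in\{-1,1\}^V$ and $\alpha\beta\in\{10,01\}$.
\begin{enumerate}
\item[(a)] We always have $F_k^{\alpha\beta}(\sigma)\le2^{t+1}G_k^{\alpha\beta}+n^{-8}$.
\item[(b)] If $\sigma=-1$ on $J_k\cap U$, then $F_k^{10}(\sigma)\le\Ot(p^{1/4})\,G_k^{10}+n^{-8}$.
\item[(c)] If $\sigma=+1$ on $J_k\cap U$, then $F_k^{01}(\sigma)\le\Ot(p^{1/4})\,G_k^{01}+n^{-8}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat the pattern $10$. The pattern $01$ follows by reversing the path and exchanging the two signs. Write $u=u_i$, $v=v_i$ and $b=b_k$. We are interested in sets $C$ such that
\begin{equation}\label{eq:forbidden}
\E[b\mid y_C\equiv-1]\le\Ot(p^{1/4})\,\reg b.
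\end{equation}

\smallskip\noindent{\bf Listed cores:}
We claim that~\eqref{eq:forbidden} holds for every $C\in\mathcal L_k$ with $v\notin C$. Let $f$ be the stored witness for $C$. Its ground set contains $U$, and hence $W$. Define $z\in\{0,1\}^W$ to be $1$ on the vertices before $u$, to be $\one{u\in C}$ at $u$, and to be $0$ from $v$ onwards.

Run the experiment on the ground set of $f$ with all signs equal to $-1$, and denote its expectation by $\E_-$. Given $x_W=z$, the set $S\cap W$ is an initial segment of the path containing $h^-$, and every other vertex of $S$ is joined to $h^-$. So $S$ induces a connected subgraph of $T(y)$, and $\phi(S,T(y))=0$. By~\eqref{eq:factor}, $a_k(S)b(y)=0$, and therefore $f(S)b(y)=0$. Thus $\E_-[fb\mid x_W=z]=0$.

By (P1), the subsets of $W$ that are heavy for $f$ lie in $W\cap H_k=\{u,v\}$. Put $f'=f\cdot\one{x_u=z_u,\ x_v=0}$. Lemma~\ref{lem:local}(a) gives
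\[ \E_-[f'b]\ \le\ \E_-[fb\mid x_u=z_u,\ x_v=0]\ \le\ \Ot(p)\,\reg f\reg b. \]
Since $f$ is spread around $C$, we have $\E f'\ge(1-2\sqrt p)\E f\ge\frac12\E f\ge\frac14\reg f$. Lemma~\ref{lem:spread} now gives~\eqref{eq:forbidden}.

\smallskip\noindent{\bf All cores:}
We claim that every $U$-core $C$ of $k$ with $v\notin C$ has a subset $C_0\subseteq J_k\cap U$ that satisfies~\eqref{eq:forbidden}. If $C\in\mathcal L_k$, take $C_0=C$. Otherwise, by Lemma~\ref{lem:process}(b), $C$ contains the kernel $C_0$ of a sunflower with $m$ members in $\mathcal L_k$. Since $v\notin C_0$, there are $m-1$ members $C_1,\dots,C_{m-1}$ that avoid $v$. Given $y_{C_0}\equiv-1$, the events $y_{C_j}\equiv-1$ are independent and each has probability at least $2^{-t}$. Therefore
\[ \E[b\mid y_{C_0}\equiv-1]\ \le\ \sum_{j=1}^{m-1}\E[b\mid y_{C_j}\equiv-1]+n(1-2^{-t})^{m-1}. \]
The sum is $\Ot(p^{1/4})\reg b$, by the first claim and because $m=\Ot(1)$. The last term is at most $p\tau$ for large $n$. This proves the second claim.

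\smallskip\noindent{\bf Summing over the pieces:}
Apply Lemma~\ref{lem:decompose} on $U$ to write
\[ a_k\cdot\one{x_u=1,\ x_v=0}=f_0+f_1+\dots+f_N. \]
We have $\E_\sigma[f_0b]\le n^{-9}$. Each other $f_j$ is spread around a set $C$, which is a $U$-core of $k$ and does not contain $v$. By Lemma~\ref{lem:spread},
\[ \E_\sigma[f_jb]\le\E f_j\cdot\Bigl(\E[b\mid y_C=\sigma_C]+\Ot(p^{1/4})\reg b\Bigr). \]
In every case $\E[b\mid y_C=\sigma_C]\le2^t\E b$. Under the hypothesis of~(b), $\sigma=-1$ on the set $C_0$ of the second claim, and so
\[ \E[b\mid y_C=\sigma_C]\le2^t\,\E[b\mid y_{C_0}\equiv-1]\le\Ot(p^{1/4})\reg b. \]
Sum over $j$ and divide by $\Pr[x_u=1,\ x_v=0]=p(1-p)\ge1/n$. This gives (a) and~(b). \qed
\end{proof}

\subsection{Putting it together}
\label{sec:together}

We now find two edges with mostly different roots and make both of them charge for the same gap.

\begin{proof}[of Theorem~\ref{thm:rank}]
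For $j\in\{2,\dots,\ell\}$, let $B_j$ be the set of terms $k\in K_1$ for which $J_k$ meets $R_j$. By (P3), each term lies in fewer than $c$ of these sets. By Lemma~\ref{lem:edge}(c), some $j$ therefore satisfies
\begin{equation}\label{eq:conflict}
\sum_{k\in B_j}G_k^{01}\le\frac{2c}{\ell-1}=2^{-t-2}.
\end{equation}
Fix this $j$. Let $\sigma=-1$ on $R_j$ and $\sigma=+1$ on $V\setminus R_j$.

\smallskip\noindent{\bf The edge $u_jv_j$:}
For $k\in K_j$ we have $J_k\cap U\subseteq R_j$. Lemma~\ref{lem:roots}(b) and Lemma~\ref{lem:edge}(c) give $\sum_{k\in K_j}F_k^{10}(\sigma)=o(1)$. By Lemma~\ref{lem:edge}(b),
\begin{equation}\label{eq:right}
\sum_{k\in K_j}F_k^{01}(\sigma)\ge1-o(1).
\end{equation}

\noindent{\bf The edge $u_1v_1$:}
For $k\in K_1\setminus B_j$ we have $\sigma=+1$ on $J_k$. By Lemma~\ref{lem:roots}(c) and Lemma~\ref{lem:edge}(c), these terms contribute $o(1)$ to $\sum_{k\in K_1}F_k^{01}(\sigma)$. By Lemma~\ref{lem:roots}(a) and~\eqref{eq:conflict}, the terms in $B_j$ contribute at most $\frac12+o(1)$. By Lemma~\ref{lem:edge}(b),
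\begin{equation}\label{eq:left}
\sum_{k\in K_1}F_k^{10}(\sigma)\ge\tfrac12-o(1).
\end{equation}

\noindent{\bf One gap counted twice:}
Let $z$ be $0$ on the part of the path from $v_1$ to $u_j$ inclusive, and $1$ elsewhere. It has one gap, with the pattern $10$ on $u_1v_1$ and the pattern $01$ on $u_jv_j$. The sets $K_1$ and $K_j$ are disjoint, and all terms are nonnegative. Combining \eqref{eq:gaps}, Lemma~\ref{lem:edge}(a), \eqref{eq:right} and~\eqref{eq:left}, we get
\[ 1=\sum_kF_k(z,\sigma)\ \ge\ \sum_{k\in K_1}F_k^{10}(\sigma)+\sum_{k\in K_j}F_k^{01}(\sigma)-o(1)\ \ge\ \tfrac32-o(1). \]
This is false for large $n$, so no factorization~\eqref{eq:factor} exists. \qed
\end{proof}

\section{Minimum Cuts}
\label{sec:cuts}

Minimum cuts are the inference problem for binary labeling models with attractive pairwise scores. Take the complete graph on $V\cup\{\mathsf s,\mathsf t\}$ with nonnegative capacities $w$. For $S\subseteq V$, let $\operatorname{cut}_w(S)$ be the capacity of the cut with source side $S\cup\{\mathsf s\}$. Suppose that the desired cut is $S=\emptyset$. Its $\delta$-margin region is
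\[ \mathcal C_\delta=\{w\ge0:\ \operatorname{cut}_w(S)\ge\operatorname{cut}_w(\emptyset)+\delta\ \text{ for all nonempty } S\subseteq V\}. \]

\begin{corollary}
We have $\xc(\mathcal C_0)=O(n^2)$, while $n^{3-o(1)}\le\xc(\mathcal C_\delta)\le O(n^3)$ for every $\delta>0$.
\end{corollary}
\begin{proof}
{\bf Upper bounds:} By the max-flow min-cut theorem, $w\in\mathcal C_0$ exactly when $w$ supports a flow of value $\operatorname{cut}_w(\emptyset)$ from $\mathsf s$ to $\mathsf t$. Similarly, $w\in\mathcal C_\delta$ exactly when, for each $v\in V$, it supports a flow of value $\operatorname{cut}_w(\emptyset)+\delta$ from $\{\mathsf s,v\}$ to $\mathsf t$. Each flow takes $O(n^2)$ inequalities.

\smallskip\noindent
{\bf Lower bound:} Let $T$ be a spanning tree on $V$. Give its edges capacity $\delta/2$. For $v\in V$, put $w(\mathsf sv)=\delta\deg_T(v)/2$ and $w(v\mathsf t)=\delta$. All other capacities are zero. The number of edges of $T$ leaving $S$ is $\sum_{v\in S}\deg_T(v)-2|T\cap E(S)|$. Hence
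\[ \operatorname{cut}_w(S)-\operatorname{cut}_w(\emptyset)-\delta=\delta\bigl(|S|-|T\cap E(S)|-1\bigr)=\delta\,\phi(S,T). \]
So $w\in\mathcal C_\delta$, and $\delta\phi$ is a slack matrix for $\mathcal C_\delta$. Apply Lemma~\ref{lem:yannakakis} and Theorem~\ref{thm:rank}. \qed
\end{proof}

\section{Application: Soft margin learning for structured prediction}
\label{sec:application}

We return to dependency parsing. Let $\mathcal F$ be the family of spanning trees of the complete graph on $n$ vertices, or of arborescences with a given root in the complete digraph. Let $T_0\in\mathcal F$ be the correct parse, and let $\Delta(T)$ be the loss for predicting $T$. When the weights are computed from features, a hard margin may be unattainable, and one allows a slack $\zeta$ that is penalized in the objective. The constraints for one training example define the polyhedron
\[ \mathcal S_\Delta=\{(w,\zeta):\ \zeta\ge0,\ \ w(T_0)+\zeta\ge w(T)+\Delta(T)\ \text{ for all } T\in\mathcal F\setminus\{T_0\}\}. \]
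This is the epigraph of the structured hinge loss. If $\Delta$ decomposes over the edges, as the Hamming loss does, then the method of Taskar et al.~\cite{taskar} applies. Dualizing the formulations of~\cite{wong,martin} gives $\xc(\mathcal S_\Delta)=O(n^3)$. No choice of loss permits a smaller exponent.

\begin{corollary}
For every $T_0\in\mathcal F$ and every loss $\Delta:\mathcal F\to\R$, we have $\xc(\mathcal S_\Delta)\ge n^{3-o(1)}$.
\end{corollary}
\begin{proof}
The polyhedron $\mathcal S_\Delta$ is nonempty. Setting the right-hand sides of any formulation to zero gives a formulation of its recession cone, of the same size. This cone is
\[ \{(w,\zeta):\ w(T_0)+\zeta\ge w(T)\ \text{ for all } T\in\mathcal F\}. \]
For a nonempty set $S$, let $w$ be $1$ on the edges or arcs with both ends in $S$ and $0$ elsewhere. Let $\zeta=\phi(S,T_0)$, where directions are ignored in evaluating $\phi$. Then $w(T_0)+\zeta-w(T)=\phi(S,T)\ge0$ for all $T\in\mathcal F$. Every spanning tree underlies a member of $\mathcal F$, so $\phi$ is a slack matrix for the cone. Apply Lemma~\ref{lem:yannakakis} and Theorem~\ref{thm:rank}. \qed
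\end{proof}

The slack variable matters here. For spanning trees with a hard margin $\delta$, it is enough to compare each non-tree edge with the lightest edge on the path of $T_0$ between its ends~\cite{dkps}. With one auxiliary variable per path, this takes $O(n^2)$ inequalities. Allowing one slack variable therefore raises the exponent from two to three.

\appendix

\section{Proof of Lemma~\ref{lem:spread}}
\label{sec:appendix}

Let $U$ be the ground set of $f$. Let $\mathcal I$ be the family of sets $I\subseteq U\setminus C$ with $1\le|I|\le d$, and put
\[ \mu_I=\frac{\E[f'\xi^I]}{\E f'},\qquad \Lambda=\sum_{I\in\mathcal I}\mu_I^2. \]
The main step is to show that $\Lambda=\Ot(\sqrt p)$.

\smallskip\noindent{\bf Two crude bounds:}
Since $\E f'\ge\tau/2$, Lemma~\ref{lem:level} gives $\Lambda=\Ot(1)$. Also $|\xi_s|\le x_s+2p$. Expanding the product and using the spread condition, we get for $I\in\mathcal I$
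\[ |\mu_I|\le\frac{2}{\E f}\,\E\Bigl[f\prod_{s\in I}(x_s+2p)\Bigr]\le2(\sqrt p+2p)^{|I|}\le6\sqrt p. \]

\noindent{\bf A moment bound:}
Let $P=\sum_{I\in\mathcal I}\mu_I\xi^I$. By H\"older's inequality and $0\le f'\le1$,
\begin{equation}\label{eq:holder}
\Lambda=\frac{\E[f'P]}{\E f'}\le(\E f')^{-1/q}\|P\|_q\le2\|P\|_q.
\end{equation}
Generate $S$ in two steps. Choose $M\subseteq U$ by including each vertex independently with probability $2p$. Then choose independent uniform signs $\eta_s$, and let $S=\{s\in M:\eta_s=1\}$. We have $\E[\one{s\in M}\,\eta_s\mid x_s]=\xi_s$, and different vertices are independent. So $P$ is the conditional expectation of $\sum_{I\in\mathcal I,\,I\subseteq M}\mu_I\eta^I$ given $S$. By Jensen's inequality, followed by hypercontractivity for each fixed $M$,
\begin{align*}
\E P^q&\le q^{dq/2}\,\E\Bigl[\Bigl(\sum_{I\in\mathcal I,\ I\subseteq M}\mu_I^2\Bigr)^{q/2}\Bigr]\\
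&=q^{dq/2}\sum_{I_1,\dots,I_{q/2}\in\mathcal I}(2p)^{|I_1\cup\dots\cup I_{q/2}|}\prod_j\mu_{I_j}^2.
\end{align*}
Let $Y$ be any set with $|Y|\le dq$. Separating the sets $I\subseteq Y$ from the rest and using the two crude bounds, we find
\[ \sum_{I\in\mathcal I}(2p)^{|I\setminus Y|}\mu_I^2\ \le\ (dq+1)^d\cdot36p+2p\Lambda\ =\ \Ot(p). \]
Sum over $I_{q/2},\dots,I_1$ in this order, each time taking $Y$ to be the union of the sets of smaller index. This gives $\|P\|_q\le q^{d/2}\,\Ot(\sqrt p)=\Ot(\sqrt p)$. By~\eqref{eq:holder}, $\Lambda=\Ot(\sqrt p)$.

\smallskip\noindent{\bf Conclusion:}
Let $g'$ be obtained from $g$ by fixing $y_C=\sigma_C$. Then $\E g'=\E[g\mid y_C=\sigma_C]$ and $\reg{g'}\le2^t\reg g$. Whenever $f'(S)>0$ we have $C\subseteq S$, and hence $y_C=\sigma_C$. Therefore
\[ \E_\sigma[f'g]=\E_\sigma[f'g']=\sum_{I\subseteq U\setminus C}\E[f'\xi^I]\,\widehat{g'}(I)\,\sigma^I. \]
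The term $I=\emptyset$ equals $\E f'\,\E g'$. By Cauchy--Schwarz and Lemma~\ref{lem:level}, the terms with $I\in\mathcal I$ contribute at most
\[ \E f'\cdot\sqrt\Lambda\cdot\Ot(\reg{g'})=\Ot(p^{1/4})\,\E f'\,\reg g \]
in absolute value. The terms with $|I|>d$ contribute at most $n\rho^d\le p\tau^2\le2p\,\E f'\,\reg g$, by Lemma~\ref{lem:level} and~\eqref{eq:tail}. Dividing by $\E f'$ proves the lemma. \qed

\end{document}
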